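# Approximating Complex Partition Functions in Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dense Ising models with arbitrary complex couplings and fields. For real weights, Jain, Koehler and Mossel (2017) showed that $\log Z$ can be approximated within $\epsilon n$ in time independent of $n$. With complex weights the terms of $Z$ can cancel to exponential order, and changing one entry of the input can move $\log|Z|$ by $\Omega(n)$.

We show that an arbitrarily weak random field removes this obstacle. After independent perturbations of size $\delta$ are added to the fields, $\log|Z|$ can be approximated within $\epsilon n$ in time $2^{\mathrm{poly}(1/\epsilon\delta)}$. This holds at every complex temperature, with no assumption on the zeros of $Z$. It follows from a worst-case algorithm for a regularized partition function, whose logarithm turns out to be Lipschitz in the cut norm. As an application, we prove that in a weak random field the Lee–Yang zeros and the Fisher zeros have a limiting distribution along every convergent sequence of dense graphs.

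## 1 Introduction

Partition functions with complex weights arise in the theory of phase transitions, where their zeros locate the singularities of the free energy. They also arise in quantum computation, as amplitudes of commuting circuits. The main general tool for approximating them is Barvinok's interpolation method [Ba16, PR17], which needs a zero-free region joining the given parameters to trivial ones. Without such a region, even approximating $|Z|$ is often #P-hard [GG17].

For *real* dense models there is a method that ignores phase transitions. Following work of Risteski [Ri16], Jain, Koehler and Mossel [JKM17] used the weak regularity lemma to approximate $\log Z$ within $\epsilon n$ in time $2^{\tilde O(1/\epsilon^2)}$. They also found that the magnetization cannot be computed in constant time, but can be if the external field may be moved slightly. We ask whether the same concession allows complex weights. Informally, our answer is:

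**Theorem 1.1.** *Add a weak random field to any dense Ising model with complex weights. Then $\log|Z|$ can be approximated within $\epsilon n$ in time that does not depend on $n$.*

Three comments are in order.

- The perturbation is necessary. Even the common shift of all fields used in [JKM17] is not enough (Theorem 2.7).
- The perturbation can be dropped when $Z$ has no zeros at nearby fields (Section 7.1).
- We approximate only the modulus of $Z$, and only up to a factor $e^{\epsilon n}$. This is enough to determine the distribution of its zeros (Theorem 2.6).

The argument of [JKM17] replaces the Hamiltonian by one that is uniformly close to it, and then replaces a sum by its largest term. Both steps use positivity, as do the later improvements [JKM18a, JKM18b, JKR19]. To our knowledge, no polynomial-time algorithm with the guarantee of Theorem 1.1 was known.

Rigorous work on mean-field Ising models with complex weights has centered on the complete graph. Shamis and Zeitouni [SZ17] found the Fisher zeros of the Curie–Weiss model near its critical point, and pointed to the lack of a general complex version of Varadhan's lemma. Kabluchko [Ka22] found its Lee–Yang zeros. The Curie–Weiss interaction acts as a heat flow on a trigonometric polynomial, and there has been much recent progress on zeros under heat flow and repeated differentiation [Ja26, OR26, HF26, HS26]. Lower bounds for multi-affine functions of independent variables appear in that literature, as do min-max formulas over planar contours. We use both ideas. What we add is a treatment of arbitrary interaction matrices, with finite-$n$ bounds uniform enough to give an algorithm.

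For general convergent sequences of dense graphs, Csikvári, Frenkel, Hladký and Hubai [CFHH15] proved that the holomorphic moments of the rescaled chromatic roots converge, and conjectured that the root distributions converge. Theorem 2.6 is an analogue of their conjecture for the random field Ising model. It does not settle the conjecture itself.

## 2 Overview of results

### 2.1 Notation and definitions

For complex vectors, $u\cdot v=\sum_j u_jv_j$ is bilinear and $|u|$ is the Euclidean norm. The imaginary unit is $\mathrm i$, and $C$ denotes an absolute constant that may change from line to line.

**Definition 2.1.** A *complex Ising model* is a pair $J\in\mathbb C^{n\times n}$, $h\in\mathbb C^n$. Its Hamiltonian and partition function are
$$H(x)=x^TJx+h\cdot x,\qquad Z(J,h)=\sum_{x\in\{\pm1\}^n}e^{H(x)}.$$
For $\beta\ge1$, the model is *$\beta$-bounded* if $|J_{ij}|\le\beta/n$ and $|h_i|\le\beta$ for all $i,j$.

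A zero-field model that is $\Delta$-dense in the sense of [Ri16, JKM17] is $\beta$-bounded with $\beta n=\max(n,\|\vec J\|_1/\Delta)$. For fixed $\Delta$, our error $\epsilon\beta n$ therefore has the same order as their $\epsilon(n+\|\vec J\|_1)$.

**Definition 2.2.** A probability measure $\nu$ on the closed unit disc is *$\delta$-diffuse* if every disc of radius $r$ has measure at most $r/\delta$. A *$\delta$-diffuse random field* is a vector $\xi$ of independent samples from such a measure.

For $\delta\le 1$, examples are the uniform measures on $[-\delta,\delta]$, on $\mathrm i[-\delta,\delta]$, and on the disc of radius $\delta$.

**Definition 2.3.** For $g:\{\pm1\}^n\to\mathbb C$ and $\gamma\in(0,1]$, put
$$\hat g(S)=\sum_x g(x)\prod_{i\in S}x_i,\qquad \|g\|_\gamma^2=\sum_{S\subseteq[n]}\gamma^{2|S|}|\hat g(S)|^2 .$$
The *regularized partition function* is $Z_\gamma(J,h)=\|e^H\|_\gamma$.

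Thus $Z_\gamma$ decreases to $|Z|$ as $\gamma\downarrow0$. At the other end, Parseval's identity gives $Z_1(J,h)^2=2^nZ(2\operatorname{Re}J,2\operatorname{Re}h)$.

Our algorithms are given $n$ and $\beta$. Probing an entry of $J$ or $h$, sampling a vertex, arithmetic, and evaluating an elementary function each take unit time.

### 2.2 Main results

Our first result holds for every input.

**Theorem 2.4.** *For $\epsilon,p\in(0,1/2)$ and $\gamma\in(0,1]$ there is $n_0=2^{\tilde O(\epsilon^{-2}\gamma^{-4})}$ with the following property. Given a $\beta$-bounded complex Ising model on $n\ge n_0$ vertices, one can compute $\log Z_\gamma$ within $\epsilon\beta n$, with probability at least $1-p$, in time $n_0\log(1/p)$.*

The case $\gamma=1$ is the real problem of [JKM17], and the dependence on $\epsilon$ is the same as theirs for every fixed $\gamma$. For purely imaginary weights, $Z_\gamma^2/(4+4\gamma^2)^n$ is the probability that the associated commuting (IQP) circuit outputs all zeros when each output bit is flipped with probability $\gamma^2/(1+\gamma^2)$. This is the noise model of [BMS17]. So the exponential rate of that probability can be found in constant time.

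The next theorem is the precise form of Theorem 1.1.

**Theorem 2.5.** *For $\epsilon,p\in(0,1/2)$ and $\delta\in(0,1]$ there is $n_0=2^{\tilde O(\epsilon^{-6}\delta^{-4})}$ with the following property. Let $(J,h)$ be a $\beta$-bounded complex Ising model on $n\ge n_0$ vertices, and let $\xi$ be a $\delta$-diffuse random field. Given $(J,h+\xi)$, one can compute $\log|Z(J,h+\xi)|$ within $\epsilon\beta n$, with probability at least $1-p-e^{-\epsilon n/8}$, in time $n_0\log(1/p)$.*

### 2.3 The limiting distribution of zeros

Let $J_n$ be real symmetric $n\times n$ matrices with entries at most $\beta/n$ in absolute value. We say that $J_n$ *converges* to a bounded symmetric kernel $W$ on $[0,1]^2$ if the step functions $(a,b)\mapsto nJ_n(\lceil an\rceil,\lceil bn\rceil)$ converge to $W$ in cut norm. The rescaled adjacency matrices of any convergent sequence of dense graphs do so after relabelling [Lo12].

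**Theorem 2.6.** *Suppose that $J_n$ converges to $W$. Let $\xi$ be a $\delta$-diffuse random field with law $\nu$, and put $\mathcal Z_n(t,z)=Z(tJ_n,z\mathbf 1+\xi)$. There is a continuous function $f:\mathbb C^2\to\mathbb R$, depending only on $W$ and $\nu$, such that:*

1. *For every $(t,z)$, almost surely $\frac1n\log|\mathcal Z_n(t,z)|\to f(t,z)$.*
2. *On every fixed complex line in $\mathbb C^2$, almost surely $\frac1n$ times the counting measure of the zeros of $\mathcal Z_n$ converges vaguely to $\frac1{2\pi}\nabla^2f$. Here $\nabla^2$ is the distributional Laplacian along the line.*

Fixing $t$ gives the Lee–Yang zeros and fixing $z$ gives the Fisher zeros. The couplings may have either sign, and the conclusion holds in the whole plane.

### 2.4 Necessity of the random field

The following result rules out a guarantee of the kind given for the magnetization in [JKM17]. It is based on the familiar instability of the polynomial $w^n-1$.

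**Theorem 2.7.** *Suppose that, on every $4$-bounded complex Ising model, an algorithm outputs with probability at least $2/3$ a number within $n/3$ of $\log|Z(J,h+z\mathbf 1)|$ for some complex $z$ with $|z|\le1/10$. Then for large even $n$ it makes $\Omega(n)$ probes.*

*Proof.* Take $J=-\frac1n\mathbf 1\mathbf 1^T$ and $h_j=\mathrm i\pi j/n$, and put $w=e^{2z}$. Up to a factor of modulus $|e^{-nz}|$, the value $Z(J,h+z\mathbf 1)$ is obtained from the polynomial $\prod_j(1+e^{2h_j}w)$ by multiplying its term of degree $d$ by $e^{-(2d-n)^2/n}$. This polynomial is $1-w^n$. Hence $|Z|\le2e^{-0.9n}$ for all $|z|\le 1/10$.

Now choose $a$ with $|a/n-1/2|\le1/20$ and subtract $\mathrm i\pi/2$ from $h_a$. Put $z'=z+\mathrm i\pi(a/n-1/2)$ and $v=e^{2z'}$. The polynomial becomes
$$(1-v^n)\frac{1+v}{1-v}=1+2v+\dots+2v^{n-1}+v^n.$$
By Poisson summation,
$$|Z|=\Big|2\sum_{m\in2\mathbb Z}e^{-m^2/n+z'm}\Big|+O(e^{-0.9n})=\sqrt{\pi n}\,\Big|\sum_{l\in\mathbb Z}e^{n(z'+\mathrm i\pi l)^2/4}\Big|+O(e^{-0.9n}).$$
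We have $|\operatorname{Re}z'|\le0.1$ and $|\operatorname{Im}z'|\le0.26$. So the term $l=0$ has modulus at least $e^{-0.02n}$, and each other term has modulus at most $e^{-2|l|n}$. Thus $|Z|\ge e^{-0.02n}$ for all $|z|\le1/10$ once $n$ is large.

The algorithm therefore distinguishes the first model from the second. They differ in one entry, which can be placed at random among $\Omega(n)$ positions. ∎

We do not claim that the exponents of $\epsilon$ and $\delta$ in Theorem 2.5 are optimal.

### 2.5 Outline of the techniques

In Section 4 we show that adding a polynomial $f$ of degree $d$ to the Hamiltonian changes $\log Z_\gamma$ by at most $\gamma^{-d}\|f\|_\infty$. Low degree takes the place of positivity, and lets us apply the regularity lemma. We also show that a random field makes $|Z|$ close to $Z_\gamma$ on the exponential scale.

After the regularity lemma the model has constant rank $k$, so its partition function is an oscillatory integral over $\mathbb R^k$. Deforming the contour into $\mathbb C^k$ bounds the integral by the height of the lowest "mountain pass" of the integrand. In Section 5 we prove that, for $Z_\gamma$, this bound is always tight. If no low contour exists, linear algebra provides a closed differential form that lives on high ground and has integral $1$ over $\mathbb R^k$. A reproducing formula bounds the same integral in terms of $Z_\gamma$, which must therefore be large. No saddle points have to be located or assumed nondegenerate.

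In Section 6 we estimate the landscape by sampling vertices, and find the pass by solving linear systems of constant size.

## 3 Preliminaries

A *cut matrix* is a matrix $d\,\mathbf 1_A\mathbf 1_B^T$ with $A,B\subseteq[n]$. We use the weak regularity lemma of Frieze and Kannan in the form used in [JKM17].

**Theorem 3.1** ([FK99]). *Given a real $n\times n$ matrix $J$ and $\eta>0$, one can find in time $2^{\tilde O(1/\eta^2)}$, with probability at least $19/20$, a sum $D$ of $O(\eta^{-2})$ cut matrices with coefficients $d_j$ such that*
$$\Big(\sum_j d_j^2\Big)^{1/2}\le\sqrt{27}\,\|J\|_F/n,\qquad \|J-D\|_{\infty\to1}\le4\eta n\|J\|_F .$$
*The sets are described implicitly, and membership of a vertex can be decided within the same time bound.*

**Lemma 3.2.** *Let $Q$ be a matrix with at most $M$ rows and at most $M$ columns, and let $v$ be a vector, all entries being in $\{0,\pm1\}$. Either $QT=v$ has a real solution with $\|T\|_\infty\le M!$, or there is a real vector $c$ with $c^TQ=0$, $c\cdot v=1$ and $\|c\|_\infty\le M!$.*

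*Proof.* One of the two systems is solvable. By Cramer's rule it has a solution whose entries are zero or ratios of $\{0,\pm1\}$-determinants of order at most $M$. ∎

We also need two facts about $\|\cdot\|_\gamma$. First, it is multiplicative over products of functions of distinct spins. Second, Cauchy–Schwarz gives
$$\Big|\sum_xg(x)\prod_i\phi_i(x_i)\Big|\le\|g\|_\gamma\prod_i\|\phi_i\|_*,\qquad\text{where }\ \|a+a'x\|_*^2=|a|^2+|a'|^2/\gamma^2. \tag{1}$$

## 4 Replacing positivity using regularization

**Lemma 4.1.** *Let $f$ be a complex polynomial of degree at most $d$ on $\{\pm1\}^n$, and let $g\not\equiv0$. Then*
$$\big|\log\|e^fg\|_\gamma-\log\|g\|_\gamma\big|\le\gamma^{-d}\max_x|f(x)|.$$

*Proof.* We use a conjugation of Combes–Thomas type [CT73]. Let $Q$ be the matrix of the map $\hat g\mapsto\widehat{fg}$. Its operator norm is $\max|f|$, and $Q_{S,T}=0$ unless $|S\triangle T|\le d$. Hence
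$$Q(\lambda)_{S,T}=\lambda^{d+|S|-|T|}Q_{S,T}$$
is a polynomial in $\lambda$. For $|\lambda|=1$ it is a unimodular multiple of a unitary conjugate of $Q$. The maximum principle gives $\|Q(\gamma)\|\le\max|f|$, which says that
$$\|fg\|_\gamma\le\gamma^{-d}\max|f|\,\|g\|_\gamma\quad\text{for every } g.$$
Summing the exponential series gives one of the two inequalities. The other follows on replacing $(f,g)$ by $(-f,e^fg)$. ∎

The next lemma is a fractional moment estimate in the spirit of [AM93].

**Lemma 4.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon\in(0,1)$ and $\gamma=c_0\delta\epsilon/\log(2/\epsilon)$. For any $(J,h)$ and any $\delta$-diffuse random field $\xi$, the ratio $X=Z_\gamma(J,h+\xi)/|Z(J,h+\xi)|\ge1$ satisfies*
$$\Pr[\log X\ge\epsilon n]\le e^{-\epsilon n/4},\qquad \mathbb E\log X\le\epsilon n/2 .$$

*Proof.* Fix $\theta\in[1/2,1)$. We first show that for all $A,B\in\mathbb C$,
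$$\mathbb E|Ae^{\xi_1}+Be^{-\xi_1}|^{-\theta}\le K\max(|A|,|B|)^{-\theta},\qquad K=\frac{(C_1/\delta)^\theta}{1-\theta}, \tag{2}$$
where $C_1$ is absolute. Since $-\xi_1$ is also diffuse, we may assume $|A|\ge|B|$ and $A\neq0$. Let $w_0$ minimize $|e^{2w}+B/A|$ over the closed unit disc. The map $w\mapsto e^{2w}$ is bi-Lipschitz on that disc, so
$$|e^{2\xi_1}+B/A|\ge\tfrac12|e^{2\xi_1}-e^{2w_0}|\ge|\xi_1-w_0|/C .$$
Diffuseness gives $\mathbb E|\xi_1-w_0|^{-\theta}\le\delta^{-\theta}/(1-\theta)$, and (2) follows.

Let $g(x)=e^{H(x)+\xi\cdot x}$. Fix $S$ and condition on the $\xi_i$ with $i\notin S$. Then
$$Z=\sum_{\sigma\in\{\pm1\}^S}c_\sigma e^{\sigma\cdot\xi_S},\qquad |\hat g(S)|\le(2e)^{|S|}\max_\sigma|c_\sigma|$$
for some constants $c_\sigma$. Apply (2) to one variable at a time, always keeping the part that contains the largest $c_\sigma$. This gives $\mathbb E|Z|^{-\theta}\le K^{|S|}(\max|c_\sigma|)^{-\theta}$. The case $S=[n]$ shows that $Z\ne0$ almost surely. For general $S$ we obtain $\mathbb E|\hat g(S)/Z|^\theta\le((2e)^\theta K)^{|S|}$.

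Put $a=2eC_1\gamma/\delta$. Then
$$\mathbb EX^\theta\le\sum_S\gamma^{\theta|S|}\,\mathbb E|\hat g(S)/Z|^\theta\le\Big(1+\frac{a^\theta}{1-\theta}\Big)^n .$$
Choose $\theta=1-1/\log(1/a)$. If $c_0$ is small, then $\theta\ge1/2$ and $a^\theta/(1-\theta)=ea\log(1/a)\le\epsilon/4$. Thus $\mathbb EX^{1/2}\le e^{\epsilon n/4}$, and the inequalities of Markov and Jensen finish the proof. ∎

## 5 Approximating low rank models using a mountain pass

Throughout this section $k\ge1$, $\gamma\in(0,1]$, $\tau\in(0,1/4]$, $L\ge\sqrt{\log(e/\gamma)}$, and
$$H(x)=\frac1{2n}\Big(\sum_ix_ib_i\Big)\cdot\Big(\sum_ix_ib_i\Big)+h\cdot x,\qquad b_i\in\mathbb C^k,\quad|b_i|\le L,\quad|h_i|\le L^2. \tag{3}$$
Write $F=\frac1n\log Z_\gamma$. From $|H|\le\frac32L^2n$ and $\gamma^nZ_1\le Z_\gamma\le Z_1$ we get $|F|\le3L^2$.

For a single spin put
$$\rho(w)=\|e^{wx}\|_\gamma=\big(|2\cosh w|^2+\gamma^2|2\sinh w|^2\big)^{1/2}.$$
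Then $\gamma\le\rho(w)\le2e^{|\operatorname{Re}w|}$, and $\log\rho$ is $\gamma^{-1}$-Lipschitz by Lemma 4.1. The *landscape* of the model is the function on $\mathbb C^k$ given by
$$\psi(\zeta)=-\tfrac12\operatorname{Re}(\zeta\cdot\zeta)+\frac1n\sum_i\log\rho(h_i+b_i\cdot\zeta).$$
It satisfies
$$-L^2\le\psi(\zeta)+\tfrac12\operatorname{Re}(\zeta\cdot\zeta)\le2L^2+L|\zeta|. \tag{4}$$

Set
$$\kappa=\tau\gamma^2,\qquad R'=12L/\kappa,\qquad R=2kR',\qquad N=\lceil1300k^2/(\tau\kappa^2)\rceil,\qquad \ell=R'/N .$$
Let $\mathcal B$ be the box $\{|\operatorname{Re}\zeta_j|\le R,\ |\operatorname{Im}\zeta_j|\le R'\text{ for all }j\}$, divided into cubical cells by the grid $\ell\mathbb Z^{2k}$. The total number of cells of all dimensions is $M\le(k/\kappa)^{Ck}$. On $\mathcal B$ the function $\psi$ is $3R\sqrt k$-Lipschitz, so it changes by at most $\tau L^2$ over distance $\ell\sqrt{2k}$.

A *chain* is a real linear combination of oriented $k$-dimensional cells. The real cube $\Gamma=[-R,R]^k$ is one. Writing $\zeta_\sigma$ for the center of a cell $\sigma$, define the *mountain pass height*
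$$\mathrm{MP}(\psi)=\min_{T:\ \partial T=\partial\Gamma}\ \max_{\sigma:\ T_\sigma\ne0}\psi(\zeta_\sigma).$$
For $k=1$ this is the height of the lowest route from $-R$ to $R$. It changes by at most $\alpha$ if each $\psi(\zeta_\sigma)$ changes by at most $\alpha$.

**Theorem 5.1.** *If $n\ge(k/\kappa)^{Ck}$ for a large enough absolute constant $C$, then $|F-\mathrm{MP}(\psi)|\le8\tau L^2$.*

Both directions use the functions
$$g_y(x)=\exp\Big(-\tfrac n2\,y\cdot y+\sum_ix_i(h_i+b_i\cdot y)\Big),\qquad y\in\mathbb C^k .$$
They are holomorphic in $y$, and $\|g_y\|_\gamma=e^{n\psi(y)}$. For $z\in\mathbb C^k$, Gaussian integration gives
$$\Big(\frac n{2\pi}\Big)^{k/2}\int_{\mathbb R^k}e^{nz\cdot y}g_y(x)\,dy=\exp\Big(H(x)+\tfrac n2\,z\cdot z+\sum_ix_i\,b_i\cdot z\Big). \tag{5}$$

The main step is to show that a closed form supported above height $F$ has a small integral over $\mathbb R^k$.

**Lemma 5.2.** *Let $n\ge2k/\kappa$ and $F_1\in\mathbb R$. Let $\omega$ be a smooth closed $k$-form on $\mathbb C^k=\mathbb R^{2k}$ with coefficients bounded by $A$. Suppose that*
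$$\psi(\zeta)+\kappa|\zeta|^2/4\ge F_1\quad\text{on the support of }\omega. \tag{6}$$
*Then*
$$\Big|\int_{\mathbb R^k}\omega\Big|\le A\,(CnkL/\gamma)^{3k}\exp\big(n(F-F_1+6\tau L^2)\big).$$

*Proof.* We use a weighted kernel of the type introduced by Berndtsson and Andersson [BA82], and verify its properties directly.

*Step 1: a closed form.* Take independent variables $u,s^0,s^1,\dots,s^n\in\mathbb C^k$, and put
$$a_i=s^i\cdot u,\qquad \alpha_i=\sum_jds^i_j\wedge du_j,\qquad \Psi(a)=e^{a_0}\prod_{i=1}^n(1+a_i).$$
Summing over multi-indices $m=(m_0,\dots,m_n)$, define
$$\Omega_r=\sum_{|m|=r}\frac{\partial^m\Psi(a)}{m!}\,\alpha^m .$$
Let $\iota$ be contraction with the vector field $\sum_j u_j\partial_{u_j}-\sum_{i,j}s^i_j\partial_{s^i_j}$. Then $\iota\alpha_i=-da_i$, and so $d\Omega_k=-\iota\Omega_{k+1}$. But $\Omega_{k+1}=0$, since each of its terms contains $k+1$ of the differentials $du_j$. Hence $\Omega_k$ is closed. Explicitly,
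$$\Omega_k=\sum_{I\subseteq[n],\ |I|\le k}e^{a_0}\prod_{i\in[n]\setminus I}(1+a_i)\ \frac{\alpha_0^{k-|I|}}{(k-|I|)!}\wedge\bigwedge_{i\in I}\alpha_i . \tag{7}$$

*Step 2: the weights.* With $\mathsf C=2\cosh w$ and $\mathsf S=2\sinh w$, define a smoothed hyperbolic tangent
$$\mu(w)=(\mathsf S\bar{\mathsf C}+\gamma^2\mathsf C\bar{\mathsf S})/\rho(w)^2 .$$
We have $|\mu|\le1/\gamma$. The directional derivatives of the numerator are at most $2\rho^2/\gamma^2$, so those of $\mu$ are at most $4/\gamma^2$.

For $\zeta\in\mathbb C^k$, $y\in\mathbb R^k$ and $\lambda\in[0,1]$, put $w_i=h_i+b_i\cdot\zeta$ and substitute
$$u=y-\zeta,\qquad s^0=\lambda n\Big(\kappa\bar\zeta-\frac{y+\zeta}2\Big)-(1-\lambda)\bar u,\qquad s^i=\lambda b_i\int_{-1}^1\frac{\mu(w_i)+\operatorname{sgn}r}2\,e^{rb_i\cdot u}\,dr .$$
Let $\mathcal I(\lambda)$ be the integral of $\omega(\zeta)\wedge\Omega_k$ over $(\zeta,y)\in\mathbb C^k\times\mathbb R^k$. At $\lambda=1$ we have
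$$a_0=n\big(\tfrac12\zeta\cdot\zeta-\kappa|\zeta|^2+\kappa\bar\zeta\cdot y-\tfrac12y\cdot y\big), \tag{8}$$
and
$$1+a_i=\cosh(b_i\cdot u)+\mu(w_i)\sinh(b_i\cdot u)=\sum_{x=\pm1}\phi_i(x)e^{x(h_i+b_i\cdot y)}. \tag{9}$$
Here $\phi_i(x)=(\bar{\mathsf C}+\gamma^2\bar{\mathsf S}x)/\rho^2$, evaluated at $w_i$. Note that $\|\phi_i\|_*=1/\rho(w_i)$.

*Step 3: a reproducing formula.* In this step only, implied constants may depend on all the parameters. By (4) and (6), on the support of $\omega$ we have
$$\tfrac12\operatorname{Re}(\zeta\cdot\zeta)\le\kappa|\zeta|^2/4+O(1+|\zeta|),\qquad\text{and hence}\qquad|\operatorname{Im}\zeta|^2\ge|\zeta|^2/4-O(1).$$
At $\lambda=1$, the first inequality and $\kappa|\zeta||y|\le|y|^2/4+\kappa|\zeta|^2/4$ give
$$\operatorname{Re}a_0\le-n\big(|y|^2/4+\kappa|\zeta|^2/2\big)+O(1+|\zeta|).$$
At $\lambda=0$ we have $a_0=-|y-\zeta|^2$, which by the second inequality is at most $-c(|y|^2+|\zeta|^2)+O(1)$ for some $c>0$. Since $a_0$ is affine in $\lambda$, a bound of this form holds for all $\lambda$. All other factors grow at most exponentially.

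Thus $\omega\wedge\Omega_k$ is a closed form on $[0,1]\times\mathbb C^k\times\mathbb R^k$ with Gaussian decay. Stokes' theorem gives $\mathcal I(1)=\mathcal I(0)$.

At $\lambda=0$, the form $\Omega_k$ is a unimodular constant times $2^ke^{-|u|^2}d\mathrm{vol}(u)$. Use $(u,y)$ as coordinates. For fixed $u$, the integral over $y$ is $\int_{\mathbb R^k-u}\omega$. This equals $\int_{\mathbb R^k}\omega$ by Stokes' theorem, because the support of $\omega$ meets each set $\{|\operatorname{Im}\zeta|\le\text{const}\}$ in a compact set. Therefore
$$|\mathcal I(1)|=(2\pi)^k\Big|\int_{\mathbb R^k}\omega\Big| . \tag{10}$$

*Step 4: integrating out $y$.* Let $\lambda=1$. The first derivatives of $s^0$ are constants of modulus at most $n$. For $i\ge1$, each first derivative of a component of $s^i$ has the form
$$\int_{-1}^1q(r,\zeta)e^{rb_i\cdot u}\,dr,\qquad |q|\le3L^2/\gamma^2,$$
where $q$ does not depend on $y$. By (7), expanding $\omega\wedge\Omega_k$ in real coordinates produces at most $(Cnk^2)^k$ terms. At a fixed $\zeta$, the integral over $y$ of each term is at most $A(6nL^2/\gamma^2)^k\sup|Y|$, where
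$$Y=\int_{\mathbb R^k}e^{a_0}\prod_{i\in[n]\setminus I}(1+a_i)\prod_{i\in I}e^{r_ib_i\cdot u}\,dy$$
and the supremum is over $|I|\le k$ and $r_i\in[-1,1]$.

For $i\in I$, choose $\varsigma_i\in\{\pm1\}$ with $\varsigma_i\operatorname{Re}w_i\ge0$, and redefine $\phi_i(x)=e^{-\varsigma_iw_i}(1+\varsigma_ix)/2$. Then
$$\sum_{x=\pm1}\phi_i(x)e^{x(h_i+b_i\cdot y)}=e^{\varsigma_ib_i\cdot u},\qquad\|\phi_i\|_*\le\frac2{\gamma\rho(w_i)} .$$
Put $v=\frac1n\sum_{i\in I}(r_i-\varsigma_i)b_i$ and $z=\kappa\bar\zeta+v$. Then $|v|\le\kappa L$ and $|z|\le\kappa(|\zeta|+L)$. By (8) and (9),
$$Y=e^{n(\zeta\cdot\zeta/2-\kappa|\zeta|^2-v\cdot\zeta)}\sum_x\prod_i\phi_i(x_i)\int_{\mathbb R^k}e^{nz\cdot y}g_y(x)\,dy .$$
Apply (5), then (1), and then Lemma 4.1 to the linear function $\sum_ix_i\,b_i\cdot z$. As $n\ge 2\pi$, this gives
$$|Y|\le(2/\gamma)^k\exp\Big(n\big[F-\psi(\zeta)-\kappa|\zeta|^2+\kappa L|\zeta|+\tfrac12|z|^2+L|z|/\gamma\big]\Big).$$
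Since $\kappa\le1/4$, we have
$$\tfrac12|z|^2\le\tfrac\kappa4(|\zeta|^2+L^2),\qquad\kappa L|\zeta|+L|z|/\gamma\le\tfrac\kappa4|\zeta|^2+5\kappa L^2/\gamma^2 .$$
So the bracket is at most $F-\psi(\zeta)-\kappa|\zeta|^2/2+6\tau L^2$. On the support of $\omega$ this is at most $F-F_1+6\tau L^2-\kappa|\zeta|^2/4$, by (6). Finally, $\int_{\mathbb C^k}e^{-n\kappa|\zeta|^2/4}\le(2\pi)^k$, and (10) gives the lemma. ∎

*Proof of Theorem 5.1.* **Upper bound on $F$.** By Lemma 3.2, the minimum defining $\mathrm{MP}(\psi)$ is attained by a chain $T$ with coefficients at most $M!$. The form $g_y\,dy_1\wedge\dots\wedge dy_k$ is closed on $\mathbb C^k$, hence exact, so its integrals over $\Gamma$ and $T$ agree. For real $y\notin\Gamma$, (4) gives $\psi(y)\le-|y|^2/4-4L^2$. Taking norms in (5) with $z=0$, we get
$$e^{nF}\le n^{k/2}\,M\cdot M!\,\ell^k\,e^{n(\mathrm{MP}(\psi)+\tau L^2)}+2^{k/2}e^{-4L^2n}.$$
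The last term is at most $e^{nF}/2$, because $F\ge-3L^2$. Since $\ell\le L$, our assumption on $n$ gives $F\le\mathrm{MP}(\psi)+2\tau L^2$.

**Lower bound on $F$.** Put $F_1=F+7\tau L^2$, so that $-3L^2\le F_1\le5L^2$. Suppose that $\mathrm{MP}(\psi)>F_1+\tau L^2$. Call a $k$-cell $\sigma$ *low* if $\psi(\zeta_\sigma)\le F_1+\tau L^2$. No chain of low cells has boundary $\partial\Gamma$. By Lemma 3.2 there is a $(k-1)$-cochain $c$, with entries at most $M!$, such that $c(\partial\Gamma)=1$ and $c(\partial\sigma)=0$ for every low $\sigma$.

We turn $c$ into a differential form by Whitney's construction [Wh57]. In one real coordinate, let $p_0<\dots<p_m$ be the grid points. For $1\le j\le m$ choose a smooth function $\chi_j$ that increases from $0$ on $(-\infty,p_{j-1}]$ to $1$ on $[p_j,\infty)$, with $\chi_j'\le2/\ell$. Set $\chi_0=1$ and $\chi_{m+1}=0$. Attach the function $\chi_j-\chi_{j+1}$ to the point $p_j$, and the form $d\chi_j$ to the edge $[p_{j-1},p_j]$. To a cell $\sigma$ attach the wedge product $\omega_\sigma$ of the forms attached to its $2k$ factors.

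Under this assignment the coboundary becomes $d$. For a $k$-cell $\sigma$, the integral $\int_{\mathbb R^k}\omega_\sigma$ is the coefficient of $\sigma$ in $\Gamma$. Hence
$$\omega=\sum_{\dim\sigma=k}c(\partial\sigma)\,\omega_\sigma$$
is closed and has $\int_{\mathbb R^k}\omega=c(\partial\Gamma)=1$. Its coefficients are at most $A=2kM\cdot M!\,(2N)^k$.

We check (6). Let $\zeta$ lie in the support of $\omega$, and let $\zeta'$ be the nearest point of $\mathcal B$. Then $\zeta'$ is within $\ell\sqrt{2k}$ of the center of a $k$-cell that is not low, so $\psi(\zeta')\ge F_1$. This proves (6) when $\zeta\in\mathcal B$.

If $\zeta\notin\mathcal B$, then $|\zeta|\ge|\zeta'|\ge R'$, and (4) gives
$$\operatorname{Re}(\zeta'\cdot\zeta')\le10L^2+2L|\zeta'|\le3L|\zeta'|\le\kappa|\zeta'|^2/4 .$$
If $\operatorname{Re}\zeta'\neq\operatorname{Re}\zeta$, then $|\operatorname{Re}\zeta'|\ge R\ge2|\operatorname{Im}\zeta'|$. This would give $\operatorname{Re}(\zeta'\cdot\zeta')\ge\frac35|\zeta'|^2$, which is impossible. So only imaginary parts were moved, and $\operatorname{Re}(\zeta\cdot\zeta)\le\operatorname{Re}(\zeta'\cdot\zeta')\le\kappa|\zeta|^2/4$. Using (4) again,
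$$\psi(\zeta)+\kappa|\zeta|^2/4\ge\kappa|\zeta|^2/8-L^2\ge5L^2\ge F_1 .$$

Lemma 5.2 now gives $1\le A(CnkL/\gamma)^{3k}e^{-\tau L^2n}$. Since $\log A\le(k/\kappa)^{O(k)}$ and $L\ge1$, this contradicts our assumption on $n$. Hence $\mathrm{MP}(\psi)\le F+8\tau L^2$. ∎

## 6 Putting it all together

*Proof of Theorem 2.4.* The algorithm is as follows.

> **Algorithm 1.**
> 1. Apply Theorem 3.1 to $\operatorname{Re}J$ and $\operatorname{Im}J$ with $\eta=\epsilon\gamma^2/16$. Combine the results into $D=\sum_{j=1}^{k/2}d_j\mathbf 1_{A_j}\mathbf 1_{B_j}^T$, with complex $d_j$ and $2\le k=O(\eta^{-2})$.
> 2. For a vertex $i$, define $b_i\in\mathbb C^k$ to have the coordinates $\sqrt{nd_j/2}\,(\mathbf 1_{A_j}(i)+\mathbf 1_{B_j}(i))$ and $\mathrm i\sqrt{nd_j/2}\,(\mathbf 1_{A_j}(i)-\mathbf 1_{B_j}(i))$. Put $L^2=6\beta k\log(e/\gamma)$ and $\tau=\epsilon\beta/(18L^2)$.
> 3. Sample $q$ vertices and compute their $b_i$. Let $\tilde\psi$ be the landscape with the average over $[n]$ replaced by the average over the sample.
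> 4. Sort the $k$-cells by $\tilde\psi(\zeta_\sigma)$. By Gaussian elimination, find the shortest initial segment that supports a solution of $\partial T=\partial\Gamma$. Its last value is $\mathrm{MP}(\tilde\psi)$. Return $n\,\mathrm{MP}(\tilde\psi)$.

Suppose that both calls in step 1 succeed. Since $\|J\|_F\le\beta$, we have $|d_j|\le6\beta/n$ and $|x^T(J-D)x|\le8\eta\beta n$ on the cube. By Lemma 4.1 with $d=2$,
$$|\log Z_\gamma(J,h)-\log Z_\gamma(D,h)|\le\epsilon\beta n/2 .$$
The identity $4ab=(a+b)^2-(a-b)^2$ shows that $(D,h)$ has the Hamiltonian (3), and $|b_i|^2\le6\beta k\le L^2$. So by Theorem 5.1, $\frac1n\log Z_\gamma(D,h)$ is within $8\tau L^2$ of $\mathrm{MP}(\psi)$.

On $\mathcal B$, each term $\log\rho(h_i+b_i\cdot\zeta)$ is at most $Ck^{3/2}L^2/\kappa$ in absolute value. By Hoeffding's inequality and a union bound, $q=\mathrm{poly}(k/\kappa)$ samples give $|\tilde\psi-\psi|\le\tau L^2$ at all cell centers with probability at least $19/20$. The total error is then at most $\epsilon\beta n/2+9\tau L^2n=\epsilon\beta n$. This happens with probability at least $17/20$.

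The parameters $k$, $\tau$ and $\kappa$ are bounded in terms of $\epsilon$ and $\gamma$ alone. The running time and the lower bound required on $n$ are both at most
$$2^{\tilde O(1/\eta^2)}(k/\kappa)^{O(k)}=2^{\tilde O(\epsilon^{-2}\gamma^{-4})}.$$
Taking the median of $O(\log(1/p))$ independent runs reduces the failure probability to $p$. ∎

*Proof of Theorem 2.5.* Take $\gamma$ from Lemma 4.2 with $\epsilon/2$ in place of $\epsilon$. Except with probability $e^{-\epsilon n/8}$, the values of $\log|Z|$ and $\log Z_\gamma$ at $(J,h+\xi)$ differ by at most $\epsilon n/2$. This model is $2\beta$-bounded. Apply Theorem 2.4 to it with accuracy $\epsilon/4$. ∎

*Proof of Theorem 2.6.* Put $f_{n,\gamma}(t,z)=\frac1n\log Z_\gamma(tJ_n,z\mathbf 1+\xi)$. We first show that this converges for fixed $\gamma,t,z$.

Given $\eta>0$, choose a symmetric step kernel $W'$ on $k$ equal intervals with $\|W-W'\|_1\le\eta$. Let $D_n(i,j)=W'(i/n,j/n)/n$. Then $|x^T(J_n-D_n)x|\le(\eta+o(1))n$ on the cube. By Lemma 4.1, replacing $J_n$ by $D_n$ changes $f_{n,\gamma}$ by at most $|t|\eta/\gamma^2+o(1)$.

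Every complex symmetric $k\times k$ matrix has the form $QQ^T$. Hence $(tD_n,z\mathbf 1+\xi)$ has the form (3), where $b_i$ depends only on the interval containing $i/n$ and $L$ does not depend on $n$. Fix $\tau$. By Hoeffding's inequality and Borel–Cantelli, the landscape converges almost surely to a constant at each of the finitely many cell centers. So its mountain pass height converges to a constant, which does not depend on the sequence $J_n$.

By Theorem 5.1, all limit points of $f_{n,\gamma}(t,z)$ lie within $|t|\eta/\gamma^2+8\tau L^2$ of that constant. Letting $\tau\to0$ and then $\eta\to0$ shows that $f_{n,\gamma}(t,z)$ converges almost surely to a deterministic $f_\gamma(t,z)$. The function $f_\gamma$ depends only on $W$, $\nu$ and $\gamma$, and it is Lipschitz by Lemma 4.1.

Let $f=\inf_\gamma f_\gamma$ and $u_n=\frac1n\log|\mathcal Z_n|$. Since $u_n\le f_{n,\gamma}$, we have $\limsup u_n\le f$ almost surely at each point. With $\gamma=\gamma(\epsilon)$ from Lemma 4.2, Borel–Cantelli gives $\liminf u_n\ge f_{\gamma(\epsilon)}-\epsilon\ge f-\epsilon$. This proves part 1. It also shows that $0\le f_{\gamma(\epsilon)}-f\le\epsilon$ everywhere, so $f$ is finite and continuous.

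On a complex line the functions $u_n$ are subharmonic and locally uniformly bounded above. By Fubini's theorem, almost surely they converge to $f$ almost everywhere. Every subsequence therefore has a further subsequence converging in $L^1_{\rm loc}$ [Hö90, Theorem 4.1.9], and the limit must be $f$. So $u_n\to f$ in $L^1_{\rm loc}$. The normalized counting measure of the zeros is $\frac1{2\pi}\nabla^2u_n$, which gives part 2. ∎

## 7 Extensions

In this section $\gamma$ is as in Lemma 4.2.

### 7.1 Models with no nearby zeros

Suppose that $(J,h)$ is $\beta$-bounded and that $Z(J,h+w)\ne0$ whenever $\|w\|_\infty\le\delta$. Then the *unperturbed* value $\log|Z(J,h)|$ can be approximated within $O(\epsilon\beta n)$ in the time of Theorem 2.5.

To see this, let the $\xi_i$ be uniform on the disc of radius $\delta$. The mean value property gives $\log|Z(J,h)|=\mathbb E\log|Z(J,h+\xi)|$. By Lemma 4.2, this is within $\epsilon n/2$ of $\mathbb E\log Z_\gamma(J,h+\xi)$. By Lemma 4.1, changing one $\xi_i$ changes $\log Z_\gamma$ by at most $2/\gamma$, so its standard deviation is $O(\sqrt n/\gamma)$. It therefore suffices to run Algorithm 1 on $(J,h+\xi)$, drawing each $\xi_i$ when it is first needed. Unlike interpolation, this requires no zero-free path to a trivial model.

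### 7.2 Counting zeros in constant time

Let $(J,h)$ be $\beta$-bounded, and let $\varphi$ be a fixed $C^2$ function of compact support on $\mathbb C$. Counting zeros with multiplicity,
$$\frac1n\sum_{z:\ Z(J,h+\xi+z\mathbf 1)=0}\varphi(z)=\frac1{2\pi n}\int_{\mathbb C}\log|Z(J,h+\xi+z\mathbf 1)|\ \nabla^2\varphi(z)\,d\mathrm{vol}(z).$$
By Lemma 4.2, replacing $|Z|$ by $Z_\gamma$ causes an expected absolute error of $O_\varphi(\epsilon)$. The function $\frac1n\log Z_\gamma$ is $\gamma^{-1}$-Lipschitz in $z$, so its values at $O_\varphi(\epsilon^{-2}\gamma^{-2})$ points determine the right side within $O_\varphi(\epsilon)$. Theorem 2.4 therefore computes the left side within $O_\varphi(\epsilon\beta)$, with probability at least $9/10$, in constant time.
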